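# The Price of Equal Step Sizes: Divergence Rates of Infeasible-Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the iterates of an infeasible-interior-point method diverge, and hence approach a certificate of infeasibility after scaling, on a linear program that is infeasible and has a feasible dual. We consider the standard Newton direction, with centering parameter and step sizes in $[0,1]$ and nonincreasing complementarity. The iterates start strictly inside the Kojima–Megiddo–Mizuno neighborhood and stay in it.

On every such instance, the number of iterations needed for the dual objective to reach $\omega$ is asymptotically proportional to $\omega$ for the Kojima–Megiddo–Mizuno algorithm with its common step size. It is $\Theta(\ln^2\omega)$ for the best common step sizes, and $\log_2\ln\omega+O(1)$ for the best separate primal and dual step sizes. Explicit rules attain these bounds. The constants depend on the instance, but no nondegeneracy is assumed. The log-squared lower bound extends to three standard directions for strongly infeasible semidefinite programs.

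## 1 Introduction

Since the work of Lustig [13], most interior-point codes for linear programming have started from points that violate the equality constraints. Most have also taken steps of different sizes in the primal and the dual. Kojima, Megiddo, and Mizuno [12] (KMM) proved global convergence for such a method. Their proof, like most later ones, rests on a common step size, and separate step sizes are permitted provided they do almost as well. The case for separate step sizes has been mainly empirical; see, e.g., Curtis and Nocedal [4] for quadratic programming.

If the primal problem is infeasible, the dual iterates typically diverge. Todd [16] explained why this is useful. Under suitable assumptions, a projective transformation turns the iterates into *shadow iterates*, which take damped Newton steps for a solvable pair of problems whose solutions certify infeasibility. For strictly infeasible instances he also proved that the KMM dual objective tends to infinity, and that a subsequence of the dual shadow iterates converges to a certificate. No rate was given.

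Our aim is to find the rate. Let $T(\omega)$ be the number of iterations until the dual objective reaches $\omega$, at which point the shadow iterate has error $O(1/\omega)$. Suppose that the primal is infeasible and the dual feasible. For methods that use the standard direction, stay in the KMM neighborhood, and never increase the complementarity (Section 2.2), we obtain the following values of $T(\omega)$ on each fixed instance as $\omega\to\infty$.

| | Longest steps in a fixed neighborhood | Best possible steps |
|---|---|---|
| **Equal step sizes** | $\sim \text{const}\cdot\omega$ | $\Theta(\ln^2\omega)$ |
| **Separate step sizes** | $O(\ln\omega)$, attained by an example | $\log_2\ln\omega+O(1)$ |

Thus no equal-step method in this class converges even linearly, whereas the same direction with separate step sizes converges with R-order two. We know of no earlier result that separates the two kinds of method by the order of their iteration counts.

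The explanation lies in Todd's transformation, which does not preserve equality of step sizes. Equal real steps are unequal shadow steps, and they cause a loss of centrality that the vanishing shadow centering parameter cannot repair. To obtain nearly equal shadow steps, the real steps must be unequal.

Fast detection of infeasibility is known for methods that change the problem or the Newton system. The homogeneous self-dual algorithm [21] has a quadratically convergent version [19]. Armand and Tran [3] and Dai, Liu, and Sun [5] obtain rapid local detection in nonlinear programming under regularity assumptions. At the other extreme, the primal-dual hybrid gradient method diverges at constant speed on infeasible linear programs [2]. The first entry of the table shows that the equal-step KMM algorithm does the same, although it is a Newton method.

Section 2 describes the methods and the shadow problems. Section 3 determines the relative Newton direction up to a bounded error. Our main results are Theorems 4.1–4.3 on equal step sizes and Theorem 5.1 on separate ones. Theorem 4.2 also shows that, with equal steps, the whole dual shadow sequence converges, and it identifies the limit. Section 6 treats semidefinite programming, and Section 7 concludes.

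## 2 Linear Programming

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where the $m\times n$ matrix $A$ has full row rank. Unless otherwise stated, we make the following assumption.

**Assumption 2.1** *$(P)$ is infeasible and $(D)$ is feasible.*

This includes the primal strictly infeasible case of [16].

### 2.1 The iteration

Given $(x,y,s)$ with $x,s>0$, write $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$, $z_j=x_js_j$, $\mu=s^Tx/n$, and $\beta=b^Ty$. Let $e$ be the vector of ones. For a centering parameter $\sigma$, the direction solves

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=c-A^Ty-s,\qquad S\Delta x+X\Delta s=\sigma\mu e-z. \tag{2.1}$$

The next iterate is $x_+=x+\alpha_P\Delta x$, $(y_+,s_+)=(y,s)+\alpha_D(\Delta y,\Delta s)$. Iteration indices are superscripts on vectors and subscripts on scalars.

Let $r_P=Ax^0-b$ and $r_D=A^Ty^0+s^0-c$. Every iterate satisfies

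$$Ax=b+\phi r_P,\qquad A^Ty+s=c+\psi r_D,$$

where $\phi_0=\psi_0=1$, $\phi_+=(1-\alpha_P)\phi$, and $\psi_+=(1-\alpha_D)\psi$.

We work with the relative directions $u=X^{-1}\Delta x$ and $v=S^{-1}\Delta s$. The last equation of (2.1) becomes

$$u_j+v_j=\sigma\mu/z_j-1. \tag{2.2}$$

Expanding $z_j(1+\alpha_Pu_j)(1+\alpha_Dv_j)$ then gives

$$z_+=(1-\alpha_P)z+\alpha_P\sigma\mu e+d,\qquad d_j=z_jv_j(\alpha_D-\alpha_P+\alpha_P\alpha_Du_j). \tag{2.3}$$

### 2.2 Step size rules

Fix $0<\gamma_0<1$, $\gamma_P,\gamma_D>0$, and $0<\sigma_1<\sigma_2<1$. For $\lambda\ge1$, let $\mathcal N(\lambda)$ consist of the points with $x,s>0$ and

$$z_j\ge\lambda\gamma_0\mu\ \ \text{for all } j,\qquad s^Tx\ge\lambda\gamma_P\|Ax-b\|,\qquad s^Tx\ge\lambda\gamma_D\|A^Ty+s-c\|.$$

Then $\mathcal N:=\mathcal N(1)$ is the KMM neighborhood with zero feasibility tolerances. We assume that the initial point lies in $\mathcal N(\lambda_0)$, where $\lambda_0>1$ and $\lambda_0\gamma_0<1$. Any point with $x^0,s^0>0$ qualifies if the $\gamma$'s are small enough.

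**Definition 2.1** *A run is admissible if $\sigma,\alpha_P,\alpha_D\in[0,1]$ at every iteration, all iterates lie in $\mathcal N$, and $s^Tx$ never increases. It has equal steps if always $\alpha_P=\alpha_D$. We set $T(\omega):=\inf\{k:\beta_k\ge\omega\}$.*

Our lower bounds allow the parameters to be chosen in any way, even with full knowledge of the instance. For the upper bounds we use two explicit rules, both with $\sigma=\sigma_1$.

Call $(\alpha_P,\alpha_D)\in[0,1]^2$ *$\lambda$-acceptable* if the new point lies in $\mathcal N(\lambda)$ and

$$s_+^Tx_+\le[1-(1-\sigma_2)\min(\alpha_P,\alpha_D)]\,s^Tx. \tag{2.4}$$

Given $K\ge0$, put

$$\lambda_k:=1+(\lambda_0-1)\frac{K}{K+k}\quad(k\ge1),\qquad \eta_k:=\lambda_k-\lambda_{k+1}\quad(k\ge 0).$$

At iterate $k$ the rules are as follows.

- **Rule E($K$).** Take $\alpha_P=\alpha_D=\hat\alpha$, the largest number such that $(\alpha,\alpha)$ is $\lambda_{k+1}$-acceptable for all $\alpha\in[0,\hat\alpha]$.
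- **Rule U($K$).** Take any $\lambda_{k+1}$-acceptable pair that maximizes $\min(\alpha_P,\alpha_D)$.

Rule E(0) is the KMM algorithm with its common step size and without termination tests. Rule U(0) also satisfies KMM's requirements (see [16, Section 5.2]), since it guarantees at least the decrease that (2.4) guarantees for $\hat\alpha$. It involves a search in two variables but no further linear system. Hinder and Ye [10] use a related search in a different method.

For $K>0$ the neighborhood widens gradually towards $\mathcal N$. Wright [17] used widening neighborhoods to obtain fast convergence on solvable problems.

### 2.3 The shadow problems

Todd's shadow problems are

$$(\bar P)\quad\min\{\bar\zeta: A\bar x+b\bar\zeta=Ax^0,\ \bar x\ge0\},$$

$$(\bar D)\quad\max\{(Ax^0)^T\bar y: A^T\bar y+\bar s=0,\ b^T\bar y=1,\ \bar s\ge0\}.$$

When $\beta>0$, the shadow iterate is $(\bar x,\bar\zeta)=(x/\phi,\,1-1/\phi)$ and $(\bar y,\bar s)=(y,s)/\beta$.

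Problem $(\bar P)$ has the feasible point $(x^0,0)$, and $(\bar D)$ is feasible by the Farkas lemma. Hence they have strictly complementary optimal solutions $(\bar x^*,\zeta^*)$ and $(\bar y^*,\bar s^*)$ [7]. That is, the supports $B$ of $\bar x^*$ and $N$ of $\bar s^*$ partition $\{1,\dots,n\}$. Since $\bar y^*\ne0$ and $A$ has full row rank, $N$ is nonempty. Thus $\zeta^*=-(\bar s^*)^Tx^0<0$.

Put $\phi^*:=1/(1-\zeta^*)\in(0,1)$ and $x^*:=\phi^*\bar x^*$, so that $Ax^*=b+\phi^*r_P$. The optimal face $\mathcal F$ of $(\bar D)$ consists of its feasible points with $\bar s_B=0$.

For $(\bar y,\bar s)\in\mathcal F$ we have $\bar s^Tx=-1-\phi\,\bar y^Tr_P$, and this vanishes at $x=x^*$, $\phi=\phi^*$. Therefore every iterate satisfies

$$\bar s^Tx=(\phi-\phi^*)/\phi^*\qquad\text{for all }(\bar y,\bar s)\in\mathcal F. \tag{2.5}$$

In particular, $\phi>\phi^*$. We measure progress by

$$\delta:=\phi-\phi^*,\qquad W:=\phi/\delta>1.$$

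Note that $\phi^*/\delta\le W\le1/\delta$, and that

$$\delta_+=(1-\alpha_PW)\delta,\qquad W_+-W=\frac{\alpha_PW(W-1)}{1-\alpha_PW}. \tag{2.6}$$

Hence $\alpha_PW<1$ always. Moreover, in any admissible run,

$$\sum_k(\alpha_P)_k\le\ln(1/\phi^*),\qquad \gamma_0\gamma_P\phi^*\|r_P\|/n\le z_j\le n\mu_0. \tag{2.7}$$

The lower bound on $z_j$ shows that the set of acceptable pairs is closed, so both rules are well defined.

## 3 The Newton Direction in the Infeasible Case

From now on, the positive constants $C$ and $\kappa$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, depend only on the data, the initial point, and the fixed parameters of Section 2.2. They do not depend on the run, the iteration, or $K$. Their values may change from one statement to the next.

### 3.1 The size of the iterates

The first lemma uses an orthogonality argument familiar from [8, 14].

**Lemma 3.1** *In any admissible run:*

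*(a) $s_j=\Theta(W)$ and $x_j=\Theta(1/W)$ for $j\in N$;*

*(b) $s_j=O(1)$ and $1/x_j=O(1)$ for $j\in B$;*

*(c) $\psi/s_j=O(1)$ for all $j$;*

*(d) $\kappa W-C\le\beta\le CW$.*

**Proof:** Fix $(y',s')$ feasible in $(D)$, and set

$$\hat x:=x^*+\frac{\delta}{1-\phi^*}(x^0-x^*),\qquad \hat s:=\psi s^0+(1-\psi)s'.$$

Both vectors are nonnegative and bounded. Since $A(x-\hat x)=0$ and $s-\hat s$ lies in the range of $A^T$,

$$\hat x^Ts+\hat s^Tx=s^Tx+\hat s^T\hat x. \tag{3.1}$$

The right-hand side is $O(1)$. Now $\hat x\ge\delta x^0$, $\hat x_j\ge\min(x_j^*,x_j^0)>0$ for $j\in B$, and $\hat s\ge\psi s^0$. Hence $s=O(W)$, $s_B=O(1)$, and $\psi x=O(1)$. Applying (2.5) to $\bar s^*$ gives $x_N=O(1/W)$. Since $x_js_j=\Theta(1)$ by (2.7), parts (a)–(c) follow.

Finally, $(1-\phi^*)b=A(x^*-\phi^*x^0)$, so

$$(1-\phi^*)\beta=(x^*-\phi^*x^0)^T(c+\psi r_D-s)=\phi^*\sum_{j\in N}x^0_js_j+O(1). \tag{3.2}$$

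This gives (d). □

The lemma justifies our use of $T(\omega)$. For large $\beta$, the shadow objective error $\bar\zeta-\zeta^*=1/(\phi^*W)$ and the shadow complementarity $\bar s^T\bar x=s^Tx/(\beta\phi)$ are both of exact order $1/\beta$. Also, $(\bar y,\bar s)$ violates the constraints defining $\mathcal F$ by $O(1/\beta)$. By Hoffman's error bound [11], it is within $O(1/\beta)$ of an exact certificate.

### 3.2 The direction

Let $\chi_j=1$ for $j\in N$ and $\chi_j=0$ for $j\in B$. The next result plays the role that estimates of the affine-scaling direction, such as those of [20], play for solvable problems.

**Theorem 3.1** *There is a constant $C_1\ge1$ such that, at every iterate of every admissible run and for every $\sigma\in[0,1]$,*

$$|u_j+W\chi_j|\le C_1,\qquad |v_j-W\chi_j|\le C_1\qquad\text{for all } j.$$

**Proof:** We construct vectors $\xi$ and $\pi$ that satisfy the first two equations of (2.1) and have the asserted form. We then compare them with $\Delta x$ and $\Delta s$.

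Since $A(x-x^*)=\delta r_P$ and $x^*_N=0$, the system $A_Bh=\delta r_P-A_Nx_N$ is solvable. Its right-hand side is $O(1/W)$, and hence so is its least-norm solution $h$. Put $\xi_N:=-Wx_N$ and $\xi_B:=-Wh$. Then $A\xi=-W\delta r_P=A\Delta x$, and Lemma 3.1(b) gives

$$\xi_j/x_j=-W\chi_j+O(1).$$

Next, $A_B^Ty=(c+\psi r_D-s)_B=O(1)$. So the least-norm solution $\tilde y$ of $A_B^T\tilde y=A_B^Ty$ is $O(1)$. (If $B$ is empty, $h$ is absent and $\tilde y=0$.) Put

$$\pi:=-\psi r_D-WA^T(y-\tilde y).$$

Then $\Delta s-\pi$ lies in the range of $A^T$. The vector $-A^T(y-\tilde y)$ vanishes on $B$ and equals $s_N+O(1)$ on $N$. Lemma 3.1(a) and (c) therefore give

$$\pi_j/s_j=W\chi_j+O(1).$$

Let $u'=X^{-1}(\Delta x-\xi)$ and $v'=S^{-1}(\Delta s-\pi)$. The vectors $\Delta x-\xi$ and $\Delta s-\pi$ are orthogonal, so

$$\sum_jz_j\big((u'_j)^2+(v'_j)^2\big)=\sum_jz_j(u'_j+v'_j)^2. \tag{3.3}$$

The terms $\pm W\chi_j$ cancel in $u_j'+v_j'$, which is thus $O(1)$ by (2.2). As $\gamma_0\mu\le z_j\le n\mu$, we conclude that $u'$ and $v'$ are $O(1)$. □

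### 3.3 Acceptable steps

In the next two lemmas, $\sigma=\sigma_1$ and the current iterate of an admissible run lies in $\mathcal N(\lambda)$, where $1\le\lambda-\eta\le\lambda\le\lambda_0$.

**Lemma 3.2** *There is $\kappa_0>0$ with the following property. Suppose that $\alpha_P\le\alpha_D\le1/2$, that $x_+,s_+>0$, and that $\|d\|_\infty\le\kappa_0(\alpha_P+\eta)\mu$ in (2.3). Then the new point lies in $\mathcal N(\lambda-\eta)$.*

**Proof:** Write $\alpha=\alpha_P$ and $\lambda'=\lambda-\eta$. By (2.3),

$$(z_+)_j-\lambda'\gamma_0\mu_+\ge(1-\alpha)\eta\gamma_0\mu+\alpha\sigma_1(1-\lambda_0\gamma_0)\mu-2\|d\|_\infty.$$

Let $R:=\max(\gamma_P\|Ax-b\|,\gamma_D\|A^Ty+s-c\|)/n$. Then $R_+\le(1-\alpha)R\le(1-\alpha)\mu/\lambda$, so

$$\mu_+-\lambda'R_+\ge(1-\alpha)\eta\mu/\lambda_0+\alpha\sigma_1\mu-\|d\|_\infty.$$

Both right-hand sides are nonnegative if $\kappa_0$ is small enough. □

For equal steps $\alpha$, we have $d_j=\alpha^2z_ju_jv_j$. By (2.2),

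$$u_jv_j\le(u_j+v_j)^2/4\le1/(4\gamma_0^2). \tag{3.4}$$

Consequently, (2.4) holds strictly whenever $0<\alpha<4\gamma_0^2(\sigma_2-\sigma_1)$.

**Lemma 3.3** *For some $\kappa>0$, the pair $(\alpha,\alpha)$ is $(\lambda-\eta)$-acceptable whenever*

$$0\le\alpha\le\kappa\max\big(1/W^2,\ \sqrt\eta/W\big).$$

**Proof:** By Theorem 3.1, $u$ and $v$ are $O(W)$. For small $\kappa$ we therefore have $\alpha\le 1/2$, $x_+,s_+>0$, and (2.4). Also,

$$\|d\|_\infty\le C\alpha^2W^2\mu\le C\max(\kappa\alpha,\kappa^2\eta)\mu,$$

so Lemma 3.2 applies. □

The rules do not need to know that $(P)$ is infeasible. Suppose for a moment that an optimal solution $(x',y',s')$ exists; the following argument is standard (cf. [18, Chapter 6]). Put $\phi:=0$ if $r_P=0$ and $\psi:=0$ if $r_D=0$, so that $\phi,\psi=O(\mu)$ in $\mathcal N$. With $\hat x=\phi x^0+(1-\phi)x'$, the right-hand side of (3.1) is $O(\mu)$. Hence $\phi/x_j$ and $\psi/s_j$ are $O(1)$.

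Taking $\xi=\phi(x'-x^0)$ and $\pi=\psi(s'-s^0)$ in (3.3) now gives $u,v=O(1)$. All equal steps up to a fixed positive size are then acceptable. So under every rule the complementarity and the residuals tend to zero linearly. If the maximum in a rule is not attained, a limiting pair of step sizes yields an optimal solution.

## 4 Equal Step Sizes

We return to Assumption 2.1, and write $\alpha_k$ for the common step size.

### 4.1 The best possible rate

Define

$$H:=\Big(1+\frac1{\gamma_0}\Big)\ln\frac1{\phi^*}+\ln\frac{n\,(s^0)^Tx^0}{\gamma_0\gamma_P\|r_P\|}.$$

**Theorem 4.1** *(a) Every admissible run with equal steps satisfies*

$$s^k\le\exp(\sqrt{2Hk})\,s^0\qquad\text{for all } k.$$

*Hence $T(\omega)\ge\kappa\ln^2\omega$ for all large $\omega$, uniformly over such runs. For each single run, $T(\omega)/\ln^2\omega\to\infty$.*

*(b) Rule E($K$) with $K=\ln^2\omega$ has $T(\omega)=O(\ln^2\omega)$.*

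**Proof:** (a) Fix $j$, and put $p_i=x_j^{i+1}/x_j^i$ and $q_i=s_j^{i+1}/s_j^i$. Let $\ell(t):=t-1-\ln t\ge0$. By (2.2),

$$\ell(p_i)+\ell(q_i)=\alpha_i(u^i_j+v^i_j)-\ln\frac{z_j^{i+1}}{z_j^i}\le\frac{\alpha_i}{\gamma_0}-\ln\frac{z_j^{i+1}}{z_j^i}.$$

Summing over $i$ and using (2.7) gives $\sum_i\ell(q_i)\le H$.

Let $a_i:=\max(\ln q_i,0)$. Since $\ell(q_i)\ge a_i^2/2$, we have $\sum_ia_i^2\le2H$. The Cauchy–Schwarz inequality yields

$$\ln(s_j^k/s_j^0)\le\sum_{i<k}a_i\le\sqrt{2Hk}.$$

Applying the same inequality to the tails of the convergent series $\sum a_i^2$ shows that $\sum_{i<k}a_i=o(\sqrt k)$. Both statements on $T(\omega)$ follow, because $\beta_k\le C(1+\|s^k\|)$.

(b) By Lemma 3.3 and (2.6), $\delta_{i+1}\le\exp(-\kappa\sqrt{\eta_i})\,\delta_i$. Here

$$\eta_i=\frac{(\lambda_0-1)K}{(K+i)(K+i+1)}.$$

Therefore

$$\ln\frac1{\delta_k}\ge\kappa\sqrt{(\lambda_0-1)K}\,\sum_{i<k}\frac1{K+i+1}\ge\kappa\sqrt{\lambda_0-1}\;\ln\omega\;\ln\Big(1+\frac k{K+1}\Big).$$

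For $k\ge C(K+1)$ with $C$ large enough, this is at least $2\ln\omega$. By Lemma 3.1(d), $\beta_k\ge\omega$ if $\omega$ is large. □

Part (b) spreads a fixed allowance of centrality over the run. This idea underlies the $O(nL^2)$ primal-dual affine-scaling algorithm of Monteiro, Adler, and Resende [15]. Part (a) shows that on infeasible problems the resulting square is unavoidable, even though centering is allowed.

The proof of (a) uses neither the feasibility of $(D)$ nor the monotonicity of $s^Tx$.

### 4.2 Convergence of the shadow iterates

Because $\sum\alpha_k$ is finite, so is the total amount of centering. The limit of the shadow iterates is therefore a weighted center, as for affine-scaling trajectories [1].

**Theorem 4.2** *In an admissible run with equal steps, $z^k$ converges to some $z^\infty>0$. If $\beta_k\to\infty$, then the whole sequence $(y^k,s^k)/\beta_k$ converges to the unique maximizer $(\bar y^\infty,\bar s^\infty)$ of*

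$$\sum_{j\in N}z_j^\infty\ln\bar s_j$$

*over $\mathcal F$. Moreover, $\beta_k/W_k\to\sum_{j\in N}z_j^\infty$.*

**Proof:** By (2.3) and (3.4), $z_j^{k+1}\le z_j^k+C\alpha_k$. Thus $z_j^k+C\sum_{i\ge k}\alpha_i$ is nonincreasing, and (2.7) shows that $z_j^k$ has a positive limit.

Suppose $\beta_k\to\infty$, and let $(\bar y^k,\bar s^k)=(y^k,s^k)/\beta_k$ for large $k$. By Lemma 3.1 and the rank assumption, this sequence is bounded. Every limit point $(\bar y^\infty,\bar s^\infty)$ lies in $\mathcal F$ and has $\bar s_N^\infty>0$. Multiplying (2.5) by $\beta_k$ gives

$$\sum_{j\in N}z_j^k\,\frac{\bar s_j}{\bar s_j^k}=\frac{\beta_k}{W_k}\cdot\frac{\phi_k}{\phi^*}\qquad\text{for all }(\bar y,\bar s)\in\mathcal F. \tag{4.1}$$

The right-hand side does not depend on $\bar s$. Subtract the same identity for $\bar s^\infty$, and pass to the limit along the subsequence. We obtain

$$\sum_{j\in N}z_j^\infty(\bar s_j-\bar s_j^\infty)/\bar s_j^\infty=0\qquad\text{for all }(\bar y,\bar s)\in\mathcal F.$$

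This is the optimality condition for the stated problem. Its objective is strictly concave in $\bar s_N$, and $\bar s_N$ determines the point of $\mathcal F$. Hence the limit point is unique. The last assertion follows from (4.1) with $\bar s=\bar s^\infty$, since $\phi_k\to\phi^*$. □

### 4.3 The Kojima–Megiddo–Mizuno algorithm

Rule E(0) eventually ends every step on the boundary of the neighborhood. From there it can lose only as much centrality as the next step restores. This balance determines its speed exactly.

**Theorem 4.3** *Under Rule E(0), $\beta_k\to\infty$. Let $\rho:=\sum_{j\in N}z_j^\infty/\sum_jz_j^\infty\in(0,1]$. Then*

$$\frac{W_k}{k}\to r,\qquad\text{where}\quad r=\frac{\sigma_1}{\rho}\quad\text{or}\quad r=\frac{\sigma_1(1-\gamma_0)}{\gamma_0(1-\rho)}.$$

*The second value can occur only if $\rho<1$. With $V:=r\sum_{j\in N}z_j^\infty\in(0,\infty)$,*

$$\frac{\beta_k}k\to V,\qquad\frac{(y^k,s^k)}k\to V(\bar y^\infty,\bar s^\infty),\qquad\frac{T(\omega)}\omega\to\frac1V.$$

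**Proof:** Put $t_k:=\alpha_kW_k<1$ and $\tau_k:=\alpha_kW_k^2$. Lemma 3.3 gives $\tau_k\ge\kappa$. Since $1-1/W_k\ge\phi^*$, (2.6) gives $W_{k+1}-W_k\ge\kappa\phi^*$. Thus $W_k$ and $\beta_k$ tend to infinity.

By Theorem 3.1,

$$d_j^k=\alpha_k^2z_j^ku_j^kv_j^k=-t_k^2z_j^k\chi_j+O(\alpha_kt_k). \tag{4.2}$$

Since $z^k$ converges and $\alpha_k\to0$, (2.3) gives $d^k\to0$. Taking $j\in N$ in (4.2) shows that $t_k\to0$. By (2.6),

$$W_{k+1}-W_k=\frac{\tau_k-t_k}{1-t_k}.$$

In view of Theorem 4.2, it remains to prove that $\tau_k\to r$.

*The constraints.* Here $\psi=\phi$. Let $\gamma_*:=\max(\gamma_P\|r_P\|,\gamma_D\|r_D\|)/n$. The inequalities defining $\mathcal N$ are $f_i\ge0$ for $i=0,\dots,n$, where

$$f_0:=\mu-\gamma_*\phi,\qquad f_j:=z_j-\gamma_0\mu\quad(j\ge1).$$

Let $\rho_k:=\sum_{j\in N}z_j^k/(n\mu_k)$. As $t_k^2=\alpha_k\tau_k$, equations (2.3) and (4.2) give

$$f_i^{k+1}=(1-\alpha_k)f_i^k+\alpha_k\big(g_i^k-\tau_kh_i^k+o(1)\big), \tag{4.3}$$

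where

$$g_0^k=\sigma_1\mu_k,\qquad h_0^k=\rho_k\mu_k,\qquad g_j^k=\sigma_1(1-\gamma_0)\mu_k,\qquad h_j^k=z_j^k\chi_j-\gamma_0\rho_k\mu_k.$$

The sequences $f_i^k$, $g_i^k$, and $h_i^k$ all converge, and $g_i^\infty>0$.

For large $k$ we have $\alpha_k<1$, and (2.4) holds strictly. By the maximality of $\alpha_k$, some $f_i^{k+1}$ must then vanish. Let $I$ be the set of indices $i$ with $f_i^k=0$ infinitely often. For every large $k$, some $i\in I$ has $f_i^k=0$. Also, $f_i^\infty=0$ for all $i\in I$.

*The constraints that can be active.* If $j\in B$, then $h_j^k<0$, and (4.3) gives $f_j^{k+1}>0$ for large $k$. So $j\notin I$.

If $B$ is empty and $j\ge1$, then $h_j^k=f_j^k$. Hence

$$f_j^{k+1}=(1-\alpha_k-t_k^2)f_j^k+\alpha_k(g_j^k+o(1))>0$$

for large $k$, and again $j\notin I$.

Thus each $i\in I$ is of one of two kinds. Either $i=0$, and $h_i^\infty=\rho\mu_\infty$. Or $i\in N$ and $\rho<1$, and then $f_i^\infty=0$ gives $h_i^\infty=\gamma_0(1-\rho)\mu_\infty$. In both cases $h_i^\infty>0$, and $r_i:=g_i^\infty/h_i^\infty$ is one of the two values in the statement.

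For $i\in I$, (4.3) and the nonnegativity of $f_i^k$ and $f_i^{k+1}$ yield

$$f_i^k=0\ \Rightarrow\ \tau_k\le r_i+o(1),\qquad\quad f_i^{k+1}=0\ \Rightarrow\ \tau_k\ge r_i-o(1). \tag{4.4}$$

In particular, $\tau_k$ is bounded.

*Only one value occurs.* Suppose $i,l\in I$ and $r_i>r_l$. Define

$$G_k:=\frac1{\phi_k}\Big(\frac{f_i^k}{h_i^\infty}-\frac{f_l^k}{h_l^\infty}\Big).$$

Since $\phi_{k+1}=(1-\alpha_k)\phi_k$ and $\tau_k$ is bounded, (4.3) gives

$$G_{k+1}-G_k=\frac{\alpha_k}{\phi_{k+1}}\big(r_i-r_l+o(1)\big)>0$$

for large $k$. But $G_k\to0$, so $G_k<0$ for all large $k$. This forces $f_l^k>0$ for all large $k$, contradicting $l\in I$.

Hence all $r_i$ with $i\in I$ have a common value $r$, and (4.4) gives $\tau_k\to r$. □

KMM stop when $\|(x,s)\|_1$ exceeds a large threshold $\omega^*$. Under Rule E(0), $x^k$ is bounded, because $\psi x=O(1)$ and $\psi>\phi^*$. So their test takes of order $\omega^*$ iterations on every instance satisfying Assumption 2.1.

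Theorem 4.3 remains true with KMM's positive feasibility tolerances, provided the primal tolerance is smaller than $\phi^*\|r_P\|$. The primal constraint is then unchanged. The dual constraint is either unchanged or eventually vacuous, which affects only $\gamma_*$.

## 5 Separate Step Sizes

### 5.1 Equalizing the shadow steps

When the dual iterate is feasible and $\beta$ and $\Delta\beta:=b^T\Delta y$ are positive, Todd's shadow parameters are

$$\bar\sigma=\frac{\beta}{\Delta\beta}\,\sigma,\qquad\bar\alpha_P=\frac{\alpha_P}{1-\alpha_P}\cdot\frac{\Delta\beta}\beta,\qquad\bar\alpha_D=\frac{\alpha_D\Delta\beta}{\beta+\alpha_D\Delta\beta}.$$

Theorem 3.1 and the calculation in (3.2) give $\Delta\beta/\beta=W+O(1)$ for large $W$. Thus $\bar\sigma=O(1/W)$. Moreover, $\bar\alpha_P=\bar\alpha_D$ holds exactly when

$$\frac1{\alpha_P}-\frac1{\alpha_D}=1+\frac{\Delta\beta}\beta=W+O(1).$$

This suggests trying step sizes whose reciprocals differ by about $W$. The proof below uses only Theorem 3.1, and does not require a feasible dual iterate.

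**Proposition 5.1** *There is $\kappa>0$ such that, for every $K\ge0$, Rule U($K$) satisfies*

$$\delta_{k+1}\le\frac{\delta_k}{1+\kappa\max(1,\eta_kW_k)}\qquad\text{for all } k.$$

**Proof:** We drop the index $k$ and put $L:=C_1(1+2n/\gamma_0)$.

If $W<2L$, Lemma 3.3 shows that the chosen $\alpha_P$ has $\alpha_PW$ bounded below by a positive constant. Since $\eta W\le2L\lambda_0$, the claim follows from (2.6).

Now let $W\ge2L$. For a small constant $\kappa_1>0$, consider the trial pair $(\alpha,\theta)$ given by

$$\theta:=\kappa_1\max(1/W,\eta),\qquad\frac1\alpha-\frac1\theta=W-L.$$

Then $\alpha\le\theta\le\kappa_1\lambda_0$ and $\alpha\le2/W$. We show that this pair is acceptable.

*Positivity.* Choose $\kappa_1$ so small that $\theta<1/(L+C_1)\le 1/2$. By Theorem 3.1, $1+\theta v_j\ge1-\theta C_1>0$, and

$$1+\alpha u_j\ge1-\alpha(W+C_1)=\frac{1-\theta(L+C_1)}{1+\theta(W-L)}>0.$$

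*Decrease.* Since $\theta-\alpha=\alpha\theta(W-L)$, the error in (2.3) is

$$d_j=\alpha\theta\,z_jv_j\,(W-L+u_j). \tag{5.1}$$

For $j\in N$ we have $z_j\ge\gamma_0\mu$, $v_j\ge W/2$, and $W-L+u_j\le-2nC_1/\gamma_0$. Hence $d_j\le-\alpha\theta C_1Wn\mu$.

For $j\in B$ we have $|v_j|\le C_1$ and $|W-L+u_j|\le W$. Hence $\sum_{j\in B}d_j\le\alpha\theta C_1Wn\mu$. As $N$ is nonempty, $e^Td\le0$, and (2.4) follows from (2.3).

*The neighborhood.* For every $j$, one of the last two factors in (5.1) is $O(1)$ and the other is $O(W)$. Therefore

$$\|d\|_\infty\le C\alpha\theta W\mu=C\kappa_1\max(\alpha,\ \alpha W\eta)\,\mu\le2C\kappa_1(\alpha+\eta)\mu.$$

For small $\kappa_1$, Lemma 3.2 applies.

The pair chosen by the rule thus has $\alpha_P\ge\alpha$. By (2.6),

$$\frac{\delta_+}\delta\le1-\alpha W=\frac{1-\theta L}{1+\theta(W-L)}\le\frac1{1+\theta W/2},$$

which proves the claim. □

### 5.2 Rates of divergence

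**Theorem 5.1** *As $\omega\to\infty$:*

*(a) Rule U(0) has $T(\omega)=O(\ln\omega)$;*

*(b) Rule U(1) has $T(\omega)\le\log_2\ln\omega+O(1)$;*

*(c) every admissible run has $T(\omega)\ge\log_2\ln\omega-O(1)$.*

**Proof:** Let $a_k:=\ln(1/\delta_k)$. Under either rule, Proposition 5.1 gives $a_k\ge k\ln(1+\kappa)$. With Lemma 3.1(d), this proves (a).

For $K=1$ we have $\eta_k\ge(\lambda_0-1)/(k+2)^2$. Since $W_k\ge\phi^*/\delta_k$, the proposition also gives

$$a_{k+1}\ge2a_k-2\ln(k+2)-C.$$

Hence, for $k\ge l\ge2$,

$$2^{-k}a_k\ge2^{-l}a_l-\sum_{i\ge l}2^{-i-1}\big(2\ln(i+2)+C\big)\ge 2^{-l}\big(a_l-O(\ln l)\big).$$

Because $a_l$ grows at least linearly, the right-hand side is positive for a suitable fixed $l$. Thus $a_k\ge\kappa2^k$ for all $k\ge l$, with a new $\kappa>0$. This proves (b).

In any admissible run, Lemma 3.1 and Theorem 3.1 give

$$W_+=O(\|s_+\|)=O(\|s\|+\|\Delta s\|)=O(W^2).$$

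So $CW_{k+1}\le(CW_k)^2$ for some $C\ge1$, whence $\ln(CW_k)\le2^k\ln(CW_0)$. Part (c) now follows from Lemma 3.1(d). □

Rule U(1) therefore comes within an additive constant of the best admissible run. It uses no knowledge of $\omega$, $\phi^*$, or the partition $(B,N)$.

### 5.3 An example

We show that part (a) cannot be improved. Take

$$A=(1\ \ 1),\quad b=-24,\quad c=s^0=(2,1)^T,\quad y^0=0,\quad x^0=(1,2)^T,$$

with $\gamma_0=1/2$, $\gamma_P=1/10$, and $\lambda_0=5/4$. This instance is strictly infeasible in the sense of [16], and all dual iterates are feasible. Here $N=\{1,2\}$, $r_P=27$, and $x_1+x_2=27\delta$.

**Proposition 5.2** *On this instance, every run of Rule U(0) has $\liminf_{\omega\to\infty}T(\omega)/\ln\omega>0$.*

**Proof:** We have $\Delta s=(a,a)^T$, where (2.1) gives

$$a\sum_jz_j/s_j^2=24+\sigma\mu\sum_j1/s_j.$$

So $a>0$, and all iterates have $s_2\ge1$ and $s_1=s_2+1\le2s_2$. Since $z_1+z_2\le4$, we get $a\ge6s_2^2$. By (2.2),

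$$u_1-u_2=\sigma\mu\Big(\frac1{z_1}-\frac1{z_2}\Big)+\frac a{s_1s_2}\ge-2+3=1.$$

The average of $u_1$ and $u_2$ with weights $x_1$ and $x_2$ is $-W$, so $u_2\le-W$.

Put $q:=x_1/x_2$ and $\epsilon:=\alpha_P/(1-\alpha_PW)$. Then

$$\frac{q_+}q=1+\frac{\alpha_P(u_1-u_2)}{1+\alpha_Pu_2}\ge1+\epsilon,\qquad\frac\delta{\delta_+}=1+\epsilon W. \tag{5.2}$$

The centrality conditions say that $z_1/z_2=q(1+1/s_2)$ lies in $[1/3,3]$. Thus $q$ increases from $1/2$ and stays below $3$. It follows that $\epsilon_k\to0$ and that the bound $1/3$ is never attained.

If $z_1/z_2=3$ at the current iterate, then $q_+/q\le 3/q=1+1/s_2$. Hence $\epsilon=O(1/W)$ and $\delta/\delta_+=O(1)$. It therefore suffices to show that $z_1/z_2=3$ at all sufficiently late iterates.

By Proposition 5.1, $W_k\to\infty$. Lemma 3.1 and (5.2) give

$$1+\alpha_Dv_2=(s_+)_2/s_2=O(1+\epsilon W).$$

Since $v_2\ge W-C_1$, it follows that $\alpha_D\to0$. So at late iterations both step sizes lie in $(0,1)$.

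Suppose that such an iteration ends with $z_1/z_2<3$. The only constraints that can be active are

$$27\gamma_P\phi(1-\alpha_P)\ \le\ s_+^Tx_+\ \le\ [1-(1-\sigma_2)\min(\alpha_P,\alpha_D)]\,s^Tx.$$

The left-hand expression is at most $(1-\alpha_P)s^Tx$, so at least one inequality is strict. The middle expression increases strictly with $\alpha_D$. For large $W$ we have $\Delta x<0$, so its derivative with respect to $\alpha_P$ is

$$s_+^T\Delta x\le s^T\Delta x\le-(W-C_1)s^Tx<-s^Tx.$$

If the left inequality is strict, a slight increase of $\alpha_P$ makes both strict. If the right one is strict, a slight increase of $\alpha_D$ does so. We can then increase both step sizes, contradicting the maximality in Rule U(0). □

The derivation of (5.2) applies to every admissible run on this instance. If $\delta_k\to0$, it gives

$$\frac{\delta_{k+1}}{\delta_k^2}=\frac1{\delta_k+\epsilon_k\phi_k}\to\infty.$$

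So the R-order two of Theorem 5.1(b) cannot in general be strengthened to Q-quadratic convergence by any admissible rule.

## 6 Extension to Semidefinite Programming

The lower bound for equal steps does not depend on polyhedrality. Let $x$ and $s$ now be symmetric matrices of order $n$, with the trace inner product, and let $A$ be a surjective linear map. Suppose that the primal is strongly infeasible, meaning that

$$A^*\bar y+\bar s=0,\qquad\bar s\succeq0,\qquad b^T\bar y=1$$

has a solution.

We consider three directions. The Nesterov–Todd direction replaces the last equation of (2.1) by

$$\Delta x+w\,\Delta s\,w=\sigma\mu s^{-1}-x,\qquad\text{where } w\succ0,\ wsw=x.$$

The HRVW/KSH/M direction uses

$$\Delta x+\tfrac12(x\,\Delta s\,s^{-1}+s^{-1}\Delta s\,x)=\sigma\mu s^{-1}-x,$$

and its dual version interchanges $x$ and $s$. See [6, 9] and [16, Section 6].

**Theorem 6.1** *Suppose that each iteration uses one of these directions, with $\sigma\in[0,1]$ and $\alpha_P=\alpha_D\in[0,1]$. Suppose also that all iterates satisfy*

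$$x,s\succ0,\qquad\lambda_{\min}(xs)\ge\gamma_0\mu,\qquad\langle s,x\rangle\ge\gamma_P\|Ax-b\|.$$

*Define $H$ as in Section 4.1, with $\phi^*$ replaced by $\underline\phi:=(1+\langle\bar s,x^0\rangle)^{-1}$. Then*

$$s^k\preceq\exp(\sqrt{2nHk})\,s^0\qquad\text{for all } k.$$

*Hence $T(\omega)\ge\kappa\ln^2\omega$ for all large $\omega$.*

**Proof:** As in [16, Proposition 5.1], $0\le\langle\bar s,x\rangle=\phi/\underline\phi-1$. So $\phi\ge\underline\phi$ and $\sum_k\alpha_k\le\ln(1/\underline\phi)$.

Take the inner product of the defining equation with $x^{-1}$, or with $s^{-1}$ for the dual version. Using $wx^{-1}w=s^{-1}$ in the first case, we find for all three directions that

$$\operatorname{tr}(x^{-1}\Delta x)+\operatorname{tr}(s^{-1}\Delta s)=\sigma\mu\operatorname{tr}(x^{-1}s^{-1})-n\le n/\gamma_0.$$

Let $p_j$ and $q_j$ be the eigenvalues of $x^{-1}x_+$ and $s^{-1}s_+$, all of which are positive. Then

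$$\sum_j\big(\ell(p_j)+\ell(q_j)\big)\le\frac{n\alpha}{\gamma_0}-\ln\det(x_+s_+)+\ln\det(xs).$$

Every eigenvalue of $x^ks^k$ is at least $\gamma_0\gamma_P\underline\phi\|r_P\|/n$, and every eigenvalue of $x^0s^0$ is at most $\langle s^0,x^0\rangle$. Hence the right-hand sides sum to at most $nH$ over any initial part of the run.

At iteration $i$, let $a_i:=\max(0,\max_j\ln q_j)$. Then $s^{i+1}\preceq\exp(a_i)s^i$ and $\sum_ia_i^2\le2nH$. We conclude as in Theorem 4.1(a). □

## 7 Concluding Remarks

On an infeasible linear program with feasible dual, the primal step sizes of an infeasible-interior-point method have a finite sum. With equal steps, the centering term can therefore do only a finite amount of work. The KMM algorithm uses up its centrality early and then diverges at constant speed, and the most careful equal-step method needs of order $\ln^2\omega$ iterations. Step sizes that are nearly equal for the shadow iterates cancel the leading error term, which reduces the count to $\log_2\ln\omega+O(1)$.

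These results are asymptotic statements about a fixed instance, not polynomial bounds. The lower bounds concern the growth of the iterates. They do not exclude obtaining an exact certificate earlier, by rounding or because an iterate or direction happens to be one. Nor do they cover second-order correctors or methods that leave the neighborhood.

Two questions remain. If both $(P)$ and $(D)$ are infeasible, Theorem 4.1(a) still holds, but we have not determined the best rates. For semidefinite programs we have only the lower bound. The cancellation in (5.1) works because the components of $u$ cluster around just two values, $0$ and $-W$. We do not know whether separate step sizes can restore linear convergence when the shadow problems have no strictly complementary solution.
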